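\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RL}{\mathrm{RL}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Tight Activation Histogram of a ReLU Layer\\ and the Existence of Optimal Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper bounds on the number of linear regions of a ReLU network can be computed layer by layer from histograms that count regions by their number of active neurons. Hinz asked for the tightest such histogram, and whether a single layer realizes it. For wide layers we answer the second question in every input dimension $d$: such an optimal layer exists if and only if $d\le 3$. For $d\ge4$, every sufficiently wide layer misses the optimum by a constant factor at one end of the histogram or the other. For the first question we give a closed formula and a duality. They determine the tight histogram of width $n$ completely if $d\le3$, $d\ge n-4$ or $n\le10$, and determine both of its ends for all $d$ and $n$. The case $d=2$ proves a conjecture of Hinz.
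\end{abstract}

\section{Introduction}

A deep ReLU network represents a piecewise linear function, and the number of its linear regions is a standard measure of expressiveness \citep{montufar2014,serra2018}. Since this number is hard to compute, architectures are often compared through upper bounds.

The framework of \citet{hinz2019} produces such bounds as products of matrices. Its input is a family of histograms $\gamma_{d,n}$, each dominating the activation histogram of every layer with $d$ inputs and $n$ neurons. \citet{xie2020} found the best $\gamma_{1,n}$, propagated it to higher dimensions by a recursion, and pointed to $\gamma_{2,n}$ and $\gamma_{3,n}$ as the next source of improvement. \citet{hinz2021} named the search for the best $\gamma_{d,n}$ the \emph{activation histogram join problem} and conjectured its solution for $d=2$. He also asked whether one layer attains the join. His proposed candidate in every dimension is a layer with a ``hot center'': a central region where all neurons are active and which every hyperplane touches.

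We show that this picture is correct up to dimension three and fails from dimension four on. Our contributions are the following.
\begin{itemize}
\item For each fixed $d$ and all large $n$, a layer attaining the join exists if and only if $d\le3$. For $d\ge4$ no layer attains it even approximately (Theorem~\ref{thm:optimal}).
\item We give a closed formula for the join. It holds at every level if $d\le3$. In every dimension it holds up to $\lfloor d/2\rfloor+\lceil n/(d+2)\rceil$ inactive neurons (Theorem~\ref{thm:formula}).
\item We show that the problems in dimensions $d$ and $n-d-1$ are equivalent (Proposition~\ref{prop:dual}). As a result, the best bound of the framework is explicit for all networks of width at most ten.
\end{itemize}
We do not determine the middle entries of the join when $4\le d\le n-5$ and $n\ge11$.

\section{Related work and preliminaries}

\subsection{Related work}

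The bounds of \citet{montufar2014} and \citet{serra2018} are instances of the framework of \citet{hinz2019}. The join was known for $d\ge n$, and for $d=1$ by \citet{xie2020} and \citet{hinz2021}.

In discrete geometry the number of inactive neurons is called the level. A conjecture of Eckhoff, Linhart and Welzl says that neighborly arrangements on the sphere have the most faces of level at most $k$; see \citet{sw2025}. The planar case for point sets is due to \citet{alon1986} and \citet{peck1985}. For halfspaces in dimension at most four, \citet{linhart1994} treated vertices and \citet{wesp2001} treated faces of dimension at most three. For $d\le3$ and levels below $n/2$, our upper bounds overlap with these results. In general dimension, \citet{wagner2006} bounded the number of vertices up to a factor of two. The conjecture predicts that on the sphere one arrangement is extremal for all levels below the middle at once. The join problem is affine, and Theorem~\ref{thm:optimal} shows that it behaves differently.

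Our coefficients $c_j(k)$ are a cumulative form of the $h$-matrix of \citet{mulmuley1993}, written in the polynomial basis of \citet{sw2025}. We bound them using the cellular resolution of \citet{nps2002}. For $d=3$ we also use the main theorem of \citet{sw2025}. Proposition~\ref{prop:dual} is an affine form of Gale duality.

\subsection{Notations, definitions and properties}

Let $\RL(d,n)$ be the set of layers $h(x)=\max(Wx+b,0)$ from $\R^d$ to $\R^n$, and put $\ell_i(x)=(Wx+b)_i$. Neuron $i$ is \emph{active} at $x$ if $\ell_i(x)>0$. The set of active neurons is the \emph{activation pattern} of $x$. If $d\ge n$, all $2^n$ patterns can occur. We therefore assume $0\le d<n$ and write
\[
m=n-d-1,\qquad S_n(r)=\sum_{i=0}^r\binom ni .
\]

\begin{definition}
The activation histogram of $h$ is the vector whose $i$-th entry counts the patterns of $h$ with exactly $i$ active neurons. We write $v\preceq w$ if $\sum_{i\ge J}v_i\le\sum_{i\ge J}w_i$ for all $J$. The join $\tau_{d,n}$ is the least upper bound of the activation histograms of all $h\in\RL(d,n)$.
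\end{definition}

\begin{definition}
Let $N_h(t)$ be the number of patterns of $h$ with at most $t$ inactive neurons, and let
\[
T_{d,n}(t)=\max_{h\in\RL(d,n)}N_h(t).
\]
A layer is optimal if $N_h(t)=T_{d,n}(t)$ for all $t$.
\end{definition}

Thus $(\tau_{d,n})_{n-t}=T_{d,n}(t)-T_{d,n}(t-1)$, and a layer is optimal exact when its histogram is $\tau_{d,n}$.

\begin{definition}
A layer is simple if any $d$ rows of $W$ and any $d+1$ rows of $[W\ b]$ are linearly independent.
\end{definition}

The patterns of a simple layer correspond to the $S_n(d)$ open regions of its hyperplane arrangement. The patterns of any layer are contained in those of a simple layer. To see this, choose one point for each pattern, lower the biases slightly so that no $\ell_i$ vanishes at these points, and perturb generically.

Finally, let $\mathrm{cl}_d$ be the operation that moves all entries of index greater than $d$ to index $d$.

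\begin{proposition}[\citealp{hinz2019,hinz2021,xie2020}]\label{prop:frame}
Let $B_n$ be the matrix with columns $\mathrm{cl}_d(\tau_{d,n})$, $0\le d\le n$, and let $M_{n,n'}$ be the matrix of $\mathrm{cl}_{n'}:\R^{n+1}\to\R^{n'+1}$. A network with input dimension $n_0$ and hidden widths $n_1,\dots,n_L$ has at most
\[
\big\|B_{n_L}M_{n_{L-1},n_L}\cdots B_{n_1}M_{n_0,n_1}e_{n_0}\big\|_1
\]
linear regions. No other admissible family $\gamma$ in place of $\tau$ gives a smaller bound.
\end{proposition}

\section{Main results}

In this section we compute the join, compare it with earlier histograms, and decide when it is attained.

\subsection{The tight activation histogram}

Binomial coefficients are read as polynomials in their upper argument.

\begin{definition}\label{def:U}
For $0\le j\le d$ and $k\ge0$ let
\[
A_j(k)=\binom{k+d-j}{d-j}\binom{m-k+j}{j},
\]
and let $A_j(k)=0$ for $k<0$. Define
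\[
\widehat A_j(k)=
\begin{cases}
A_{d-j}(k),& j>d/2\text{ and }k\le m/2,\\
A_j(k),&\text{otherwise},
\end{cases}
\qquad
U_{d,n}(t)=\sum_{j=0}^d\widehat A_j(t-j).
\]
\end{definition}

\begin{theorem}\label{thm:formula}
We have $T_{d,n}(t)=U_{d,n}(t)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d$ is arbitrary and $t\le\lfloor d/2\rfloor+\lceil n/(d+2)\rceil$;
\item[(ii)] $d\le3$ and $t$ is arbitrary.
\end{enumerate}
In each case one layer attains all these values simultaneously.
\end{theorem}

The proof of Theorem~\ref{thm:formula} is in Appendix~\ref{app:formula}. Expanding the sum for $d=2$ gives
\[
T_{2,n}(t)=\min\{1+nt,\ S_n(2)\},
\]
which is the conjecture of \citet{hinz2021}. For $d=3$ it gives
\[
T_{3,n}(t)=
\begin{cases}
1+nt^2-t(t-1)(2t+5)/3,& t\le n/2,\\
S_n(3)-(n^2-1)/8,& t=(n+1)/2,\\
S_n(3),& t>(n+1)/2.
\end{cases}
\]
The next proposition transfers these values to large $d$ and to the other end of the histogram.

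\begin{proposition}\label{prop:dual}
For every simple $h\in\RL(d,n)$ there is a simple $h^*\in\RL(m,n)$ such that
\begin{equation}\label{eq:dual}
N_{h^*}(n-1-t)=N_h(t)+S_n(m)-S_n(t),\qquad 0\le t<n.
\end{equation}
Consequently $T_{m,n}(n-1-t)=T_{d,n}(t)+S_n(m)-S_n(t)$, and $h$ is optimal if and only if $h^*$ is.
\end{proposition}

\begin{corollary}\label{cor:all}
Theorem~\ref{thm:formula} and Proposition~\ref{prop:dual} determine $\tau_{d,n}$ completely if $d\le3$, $d\ge n-4$ or $n\le10$. In the first two cases an optimal layer exists.
\end{corollary}

Both proofs are in Appendix~\ref{app:dual}.

\subsection{Comparison with other bounds}

In our notation \citet{serra2018} use the bound $\min\{S_n(t),S_n(d)\}$. \citet{xie2020} start from $T_{1,n}(t)=\min\{2t+1,n+1\}$ and apply
\[
T_{d,n}(t)\le T_{d,n-1}(t)+T_{d-1,n-1}(t-1).
\]
Fix $d\geq2$ and $t\ge d$ and let $n$ grow. These two bounds have orders $n^d$ and $n^{d-1}$, while by Theorem~\ref{thm:formula} the true order is $n^{\lfloor d/2\rfloor}$. For $d=2$, the recursion gives leading coefficient $2t-1$ and the true coefficient is $t$. The recursion can still be started from our values to bound the entries that we leave open.

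\subsection{Optimal layers}

For $d\le3$ the optimal layer in our proof has a hot center. It has two useful features. Its central region has as many faces as possible, and in every direction about half of its neurons stay active. From dimension four on these features exclude each other.

\begin{theorem}\label{thm:optimal}
Let $d\ge4$. There are $\varepsilon>0$ and $n_d$, depending only on $d$, such that for $n\ge n_d$ every $h\in\RL(d,n)$ satisfies
\[
N_h(t)\le(1-\varepsilon)\,T_{d,n}(t)\qquad\text{for $t=2$ or for $t=\lfloor (n+d)/2\rfloor$.}
\]
Hence, for fixed $d$ and all large $n$, an optimal layer exists if and only if $d\le3$.
\end{theorem}

The proof of Theorem~\ref{thm:optimal} is in Appendix~\ref{app:optimal}. The obstruction also affects the clipped histograms used in Proposition~\ref{prop:frame}.

\begin{corollary}\label{cor:clip}
Fix $r\ge4$ and let $d=n-r-1$. For all large $n$, no layer in $\RL(d,n)$ has clipped histogram $\mathrm{cl}_d(\tau_{d,n})$.
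\end{corollary}

Indeed, such a layer can be taken simple, and it attains $T_{d,n}(t)$ for all $t\ge r+1$. Its dual then attains $T_{r,n}(s)$ for all $s\le n-r-2$, contrary to Theorem~\ref{thm:optimal}.

\section{Numerical comparison}

Consider networks of constant width $n$ and input dimension at least $n$. The matrix $B_n$ is triangular, so the growth rate of the bound per layer is its largest diagonal entry, $\max_d T_{d,n}(n-d)$. Table~\ref{tab:rate} compares these rates. By Corollary~\ref{cor:all}, no choice of $\gamma$ improves the last row. The full matrix for $n=6$ is in Appendix~\ref{app:example}.

\begin{table}[h]
\centering
\caption{Growth rate per layer of the upper bound on the number of regions.}\label{tab:rate}
\begin{tabular}{lrrrrrrr}
\hline
Width $n$ & 4&5&6&7&8&9&10\\
\hline
\citet{serra2018} & 11&16&42&64&163&256&638\\
\citet{xie2020} & 10&16&38&64&148&256&582\\
Tight histogram & 9&16&33&58&121&226&463\\
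\hline
\end{tabular}
\end{table}

\section{Discussion}

\citet{xie2020} and \citet{hinz2021} explain the looseness of histogram bounds by the fact that one layer cannot cut all incoming regions in the best possible way. Corollary~\ref{cor:clip} reveals a second loss, present even when there is only one incoming region. A column of the best possible matrix $B_n$ may combine counts that no layer has at the same time. Removing this loss would require tracking a set of histograms in place of their join.

Theorem~\ref{thm:optimal} also shows that for $d\ge4$ the join problem cannot be finished by exhibiting one extremal arrangement. Outside the ranges treated here we do not know whether $U_{d,n}(t)$ is attained, and we have not proved that it is an upper bound. We also leave open the existence of optimal layers when $d$ and $n-d$ grow together.

\section{Conclusion}

We have found the tight activation histogram for input dimension at most three, for input dimension within four of the width, and for all widths up to ten. In every dimension we have found both of its ends. For wide layers the tight histogram belongs to an actual layer exactly when the input dimension is at most three.

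\appendix
\section{Appendix}
\subsection{Proofs}

All layers below are simple. We write $\bar h$ for the layer with forms $-\ell_i$. A \emph{face} of $h$ is a nonempty set on which the sign vector $(\sgn\ell_i)_i$ takes a prescribed value. Its \emph{level} $\nu$ is the number of negative signs. A face of dimension $e$ has $d-e$ zero signs.

\subsubsection{Faces and their coefficients}

\begin{lemma}\label{lem:faces}
\begin{enumerate}
\item[(a)] If a nonempty convex set is a union of closed faces, then its bounded faces form a contractible complex.
\item[(b)] The sign vectors of the unbounded faces are exactly those of the vectors $Wu$, $u\ne0$.
\item[(c)] The sign vectors of $Wx+x_0b$, $(x,x_0)\ne0$, are the disjoint union of those of all faces of $h$ and those of the bounded faces of $\bar h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A closed unbounded face contains no line. It is therefore homeomorphic to a closed halfspace and deformation retracts onto its boundary. Retract these faces in order of decreasing dimension.

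(b) Let $u\ne0$ be a recession direction of a face. The nonzero signs of $Wu$ agree with those of the face. At most $d-1$ rows of $W$ vanish at $u$, and they are independent, so a small change of $u$ gives exactly the signs of the face. Conversely, given $u\ne0$, choose $x$ with $\ell_i(x)=0$ whenever $(Wu)_i=0$. Then $x+su$ has the signs of $Wu$ for all large $s$.

(c) The cases $x_0>0$ and $x_0<0$ give the faces of $h$ and of $\bar h$. By (b), the case $x_0=0$ gives the unbounded faces of both. A sign vector that occurs for both signs of $x_0$ also occurs at $x_0=0$, by convexity.
\end{proof}

The \emph{face polynomial} of a set of sign vectors is the sum of $z^{\#\text{zeros}}y^{\#\text{negatives}}$ over the set. Let $f$, $f^b$ and $f^\infty=f-f^b$ be the face polynomials of all, bounded and unbounded faces of $h$. Put $\alpha=1+z$ and $\beta=y+z$. Then
\begin{equation}\label{eq:ab}
1=\frac{\alpha-\beta}{1-y},\qquad z=\frac{\beta-y\alpha}{1-y},\qquad 1+y+z=\frac{\alpha-y\beta}{1-y}.
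\end{equation}
Every polynomial $F$ of degree at most $d$ in $z$ thus has a unique expansion
\begin{equation}\label{eq:expand}
\frac{F}{1-y}=\sum_{j=0}^d\sum_{k\ge0}c_j(k;F)\,y^k\beta^j\alpha^{d-j}.
\end{equation}
The coefficient $c_j(k;F)$ depends only on the terms of $F$ of degree at most $k$ in $y$. We write $c_j(k)=c_j(k;f)$, with $c_j(k)=0$ for $k<0$, and $\bar c_j(k)$ for the same numbers for $\bar h$. Setting $z=0$ gives
\begin{equation}\label{eq:N}
N_h(t)=\sum_{j=0}^dc_j(t-j).
\end{equation}

\begin{lemma}\label{lem:coef}
We have $c_j(k;f^b)=c_{d-j}(k)$. In particular $c_j(k)=c_{d-j}(k)$ if all faces of level at most $k$ are bounded. Moreover,
\begin{equation}\label{eq:cjk}
c_j(k)=\sum(-1)^{e+j}\binom{k-\nu+d-j}{d-j}\binom{k-\nu+e}{j},
\end{equation}
where the sum is over the bounded faces of level $\nu\le k$, and $e$ is the dimension of the face.
\end{lemma}

\begin{proof}
The faces whose closure contains a given face have face polynomial $y^\nu(1+y+z)^{d-e}$. By Lemma~\ref{lem:faces}(a), the bounded faces of any closed face have Euler characteristic one. Summing over bounded faces and using \eqref{eq:ab},
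\begin{align*}
f&=\sum(-1)^ey^\nu(1+y+z)^{d-e}=\sum\frac{y^\nu(\alpha-y\beta)^{d-e}(\beta-\alpha)^e}{(1-y)^d},\\
f^b&=\sum y^\nu z^{d-e}=\sum\frac{y^\nu(\beta-y\alpha)^{d-e}(\alpha-\beta)^e}{(1-y)^d}.
\end{align*}
These expressions are exchanged by $\alpha\leftrightarrow\beta$, which proves the first claim. By the first line, a face with $\kappa=k-\nu\ge0$ contributes
\[
(-1)^{e+j}\sum_i\binom{d-e}{i}\binom{e}{j-i}\binom{\kappa+d-i}{d}
\]
to $c_j(k)$. The Pfaff--Saalsch\"utz identity \citep[Eq.~(5.28)]{gkp} says that this sum over $i$ equals $\binom{\kappa+d-j}{d-j}\binom{\kappa+e}{j}$.
\end{proof}

\subsubsection{Bounds on the coefficients}

\begin{lemma}\label{lem:key}
Let $0\le j\le d$.
\begin{enumerate}
\item[(a)] If $0\le k\le m$, then $0\le c_j(k)\le A_j(k)$ and $c_j(k)+\bar c_{d-j}(m-k)=A_j(k)$.
\item[(b)] If $k>m$, then $c_j(k)=A_j(k)$.
\item[(c)] Suppose that for every set $Z$ of at most $j$ neurons there is a point where all $\ell_i\ge0$ and $\ell_i=0$ for $i\in Z$. Then $c_j(k)=A_j(k)$ for all $k$.
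\end{enumerate}
\end{lemma}

\begin{proof}
We split a polynomial space of dimension $A_j(k)$ into two summands, one of dimension $c_j(k)$.

\emph{Step 1: a resolution.} This step follows \citet{nps2002}. Let $R=\C[p_1,\dots,p_n,q_1,\dots,q_n]$, and label each bounded face $\sigma$ by
\[
\mu_\sigma=\prod_{\ell_i<0\text{ on }\sigma}p_i\prod_{\ell_i>0\text{ on }\sigma}q_i .
\]
This monomial has degree $m+1+\dim\sigma$. Form a complex $F$ of free $R$-modules, with $R$ in cohomological degree $0$ and a generator $[\sigma]$ of multidegree $\mu_\sigma$ in cohomological degree $-1-\dim\sigma$. The differential sends a vertex $[v]$ to $\mu_v$. It sends any other $[\sigma]$ to $\sum\pm(\mu_\sigma/\mu_{\sigma'})[\sigma']$, summed over the facets $\sigma'$ of $\sigma$ with the cellular signs.

In the multidegree of a monomial $\mu$, this is the augmented chain complex of the bounded faces in
\[
\{x:\ \ell_i(x)\ge0\text{ if }p_i\nmid\mu,\quad \ell_i(x)\le0\text{ if }q_i\nmid\mu\}.
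\]
By Lemma~\ref{lem:faces}(a) it is exact unless this polyhedron is empty. So $F$ resolves $R/(\mu_v: v\text{ a vertex})$. After inverting any $\mu_v$, it is a bounded exact complex of free modules. It then splits, and so remains exact under every base change.

\emph{Step 2: restriction to a projective space.} Give $\PP=\PP^{d+1}$ the coordinates $\xi_0,\dots,\xi_{d-j},\eta_0,\dots,\eta_j$, and substitute
\[
p_i=\sum_{s=0}^{d-j}i^s\xi_s,\qquad q_i=\sum_{s=0}^{j}i^s\eta_s .
\]
After twisting by $\cO(m)$, the complex $F$ becomes a complex $\mathcal F$ of sheaves on $\PP$. It has $\cO(m)$ in degree $0$, and one copy of $\cO(-1-e)$ in degree $-1-e$ for each bounded face of dimension $e$. All \v{C}ech complexes below are graded by degree in $\xi$, with $[\sigma]$ of $\xi$-degree $\nu(\sigma)$. A subscript $k$ denotes the part of $\xi$-degree $k$.

The sheaves $\cO(-1),\dots,\cO(-d-1)$ have no cohomology on $\PP$. Hence the hypercohomology $\HH^*(\PP,\mathcal F)$ is $H^0(\PP,\cO(m))$, concentrated in degree $0$. Its part of $\xi$-degree $k$ has dimension $A_j(k)$ if $0\le k\le m$, and is zero if $k>m$.

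The open sets $X=\{\xi\ne0\}$ and $Y=\{\eta\ne0\}$ cover $\PP$. At a point of $X\cap Y$, at most $d-j$ of the $p_i$ and at most $j$ of the $q_i$ vanish. This involves at most $d$ indices, and the corresponding hyperplanes contain a common vertex $v$. Then $\mu_v$ is nonzero at the point. So $\mathcal F$ is exact on $X\cap Y$, and the Mayer--Vietoris sequence gives
\begin{equation}\label{eq:split}
\HH^*(\PP,\mathcal F)_k=\HH^*(X,\mathcal F)_k\oplus\HH^*(Y,\mathcal F)_k .
\end{equation}
Both summands are therefore concentrated in degree $0$, and their dimensions equal their Euler characteristics.

\emph{Step 3: Euler characteristics.} The cover of $Y$ by the sets $\{\eta_s\ne0\}$ gives
\[
H^a(Y,\cO(r))_\kappa=\C[\xi]_\kappa\otimes H^a(\PP^j,\cO(r-\kappa)).
\]
These spaces are finite dimensional and vanish for $\kappa<0$. For $\kappa\ge0$ their Euler characteristic is $\binom{\kappa+d-j}{d-j}\binom{r-\kappa+j}{j}$. The term $\cO(m)$ thus contributes $A_j(k)$. For a face, take $r=-1-e$ and $\kappa=k-\nu$, and note that $\binom{j-1-e-\kappa}{j}=(-1)^j\binom{\kappa+e}{j}$. By \eqref{eq:cjk},
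\begin{equation}\label{eq:Y}
\dim\HH^0(Y,\mathcal F)_k=A_j(k)-c_j(k).
\end{equation}
For $k>m$ the left side is zero, which proves (b).

Now let $0\le k\le m$. Exchanging $p,\xi$ with $q,\eta$ replaces $h,j,k$ by $\bar h,d-j,m-k$. Since $A_{d-j}(m-k)=A_j(k)$, we get
\[
\dim\HH^0(X,\mathcal F)_k=A_j(k)-\bar c_{d-j}(m-k).
\]
By \eqref{eq:split} the two dimensions add up to $A_j(k)$. This proves (a).

Under the hypothesis of (c), take any point of $Y$ and let $Z=\{i:q_i=0\}$. Some vertex $v$ of level $0$ lies on all hyperplanes in $Z$, and $\mu_v$ is nonzero at the point. So $\mathcal F$ is exact on $Y$, and \eqref{eq:Y} vanishes.
\end{proof}

For $j>d/2$ we need a sharper bound. We use two published facts.

\emph{Gale's lemma} \citep[Lemma~3.5.1]{matousek2003}. For $d\ge1$, every open linear halfspace of $\R^d$ contains at least $\lfloor m/2\rfloor+1$ of the $n$ \emph{cocyclic} vectors $(-1)^i(1,i,\dots,i^{d-1})$.

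\emph{The theorem of \citet[Theorems~5 and~13]{sw2025}.} Take $n\ge4$ vectors in general position in $\R^3$. Let $F$ be the face polynomial of the sign vectors that nonzero linear functionals induce on them, and let $F_0$ be the same polynomial for the cocyclic vectors. Then
\[
F-F_0=\sum_{j,k}g_{j,k}\,y^k\beta^j\alpha^{3-j},\qquad\text{with } g_{1,k}\ge0\text{ for }0\le k\le(n-4)/2 .
\]

\begin{lemma}\label{lem:chart}
Suppose $(d+2)k<n$. Take $n$ linear forms on $\R^{d+1}$, any $d+1$ of them independent. There is an affine hyperplane on which they define a simple layer $h'$ such that every sign vector of level at most $k$ taken on $\R^{d+1}\setminus\{0\}$ is that of a bounded face of $h'$.
\end{lemma}

\begin{proof}
Let $K$ be the compact set of unit vectors of level at most $k$. Suppose $0\in\operatorname{conv}K$, and take a minimal positive dependence among points of $K$. It has $r$ terms, with $2\le r\le d+2$, and they span a space of dimension $r-1$. At most $d+2-r$ forms vanish on this space. Every other form is negative at one of the $r$ points. Hence
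\[
n\le rk+d+2-r\le\max\{(d+2)k,\ d\},
\]
a contradiction. So some linear functional $g$ is positive on $K$, and we may choose it generically. Take the hyperplane $g=1$ and apply Lemma~\ref{lem:faces}(b).
\end{proof}

\begin{lemma}\label{lem:high}
Let $j>d/2$ and $k\geq0$. Then $c_j(k)\le A_{d-j}(k)$ if (i) $(d+2)k<n$, or (ii) $d\le3$ and $k\le m/2$. Condition (i) implies $k\le m/2$.
\end{lemma}

\begin{proof}
(i) If $k\ge1$ then $m\ge(d+2)k-d\ge2k$, which gives the last claim. Apply Lemma~\ref{lem:chart} to the forms $(Wx+x_0b)_i$, and let $F$ be the face polynomial of all their sign vectors on $\R^{d+1}\setminus\{0\}$. Let $c'$ denote the coefficients of $h'$. Then
\[
c_j(k)\le c_j(k)+\bar c_{d-j}(k)=c_j(k;F)=c'_j(k)=c'_{d-j}(k)\le A_{d-j}(k).
\]
The two inequalities are Lemma~\ref{lem:key}(a). The first equality follows from Lemmas~\ref{lem:faces}(c) and~\ref{lem:coef}, and the other two from Lemmas~\ref{lem:chart} and~\ref{lem:coef}.

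(ii) Put $i=d-j$. By Lemma~\ref{lem:coef}, $c_i(k)-c_j(k)=c_i(k;f^\infty)$. Since $c_i(k)\le A_i(k)$, it suffices to show that $c_i(k;f^\infty)\ge0$.

Let $i=0$. Restrict the forms $(Wu)_s$ to a generic affine hyperplane of $\R^d$. This gives a simple layer in dimension $d-1$, with coefficients $c''$. By Lemmas~\ref{lem:faces}(b,c) and~\ref{lem:coef},
\[
\frac{f^\infty}{1-y}=\sum_{a,l}\big(c''_a(l)+\bar c''_{d-1-a}(l)\big)y^l\beta^a\alpha^{d-1-a}.
\]
Multiplying by $1=(\alpha-\beta)/(1-y)$ gives $c_0(k;f^\infty)=\sum_{l\le k}\big(c''_0(l)+\bar c''_{d-1}(l)\big)$. This is nonnegative by Lemma~\ref{lem:key}(a).

The only other case is $d=3$, $i=1$. Apply the theorem of Streltsova and Wagner to the rows of $W$, so that $F=f^\infty$. By Gale's lemma, $F_0$ has no term of degree at most $m/2$ in $y$. Hence $c_1(k;f^\infty)=\sum_{l\le k}g_{1,l}\ge0$.
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:formula}}\label{app:formula}

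\begin{proof}
For $d=0$ both sides equal one, so let $d\ge1$. Put $k_0=\lceil n/(d+2)\rceil-1$, so that $(d+2)k_0<n$. In case (i) we have $t-j\le k_0$ whenever $j>d/2$. In both cases, Lemmas~\ref{lem:key} and~\ref{lem:high} therefore give $c_j(t-j)\le\widehat A_j(t-j)$ for every $j$. By \eqref{eq:N}, $T_{d,n}(t)\le U_{d,n}(t)$. It remains to construct layers with equality.

(i) Identify $\R^{d+1}$ with the real polynomials $P$ of degree at most $d$. Apply Lemma~\ref{lem:chart} with $k=k_0$ to the forms $P\mapsto P(i)$, $1\le i\le n$. For $|Z|\le d/2$, the polynomial $\prod_{i\in Z}(s-i)^2$ has level $0$ and zero set $Z$. By Lemma~\ref{lem:key}(c), the resulting layer has $c_j(k)=A_j(k)$ for all $j\le d/2$ and all $k$. For $j>d/2$ and $k\le k_0$, Lemma~\ref{lem:coef} gives $c_j(k)=c_{d-j}(k)=A_{d-j}(k)$. So every term of \eqref{eq:N} meets its bound.

(ii) Let $a_i$ be the cocyclic vectors scaled to unit length, and put
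\begin{equation}\label{eq:hot}
\ell_i(x)=b_i+\langle a_i,x\rangle
\end{equation}
with generic $b_i$ close to $1$. All forms are positive at $0$. If $d\ge2$, the $a_i$ are distinct, so at $-b_ia_i$ the form $\ell_i$ vanishes and all others are positive. Since $d\le3$, Lemma~\ref{lem:key}(c) gives $c_j(k)=A_j(k)$ for all $j\le d/2$ and all $k$.

By Gale's lemma and Lemma~\ref{lem:faces}(b), every unbounded face has level greater than $m/2$. Hence $c_j(k)=A_{d-j}(k)$ for $j>d/2$ and $k\le m/2$. By Gale's lemma again, more than $m/2$ forms are positive at every point. So $\bar h$ has no face of level at most $m/2$, and $\bar c_j(k)=0$ for $k\le m/2$. Lemma~\ref{lem:key}(a,b) now gives $c_j(k)=A_j(k)$ for all $k>m/2$. Thus $c_j(k)=\widehat A_j(k)$ for all $j$ and $k$.
\end{proof}

\subsubsection{The proofs of Proposition~\ref{prop:dual} and Corollary~\ref{cor:all}}\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
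Let $h^*$ be given by the $n$ coordinate functions on the $m$-dimensional affine space
\[
E=\{v\in\R^n:\ W^\top v=0,\ \langle b,v\rangle=1\}.
\]
Any $m$ coordinates vanish at exactly one point of $E$, because any $d+1$ rows of $[W\ b]$ are independent. No $m+1$ coordinates vanish together, because any $d$ rows of $W$ are independent. So $h^*$ is simple.

We have $\langle Wx+b,-v\rangle=-1$ for all $x$ and all $v\in E$. Hence the sign vectors of the regions of $h$ are different from the negated sign vectors of the regions of $h^*$. These two sets have $S_n(d)+S_n(m)=2^n$ elements in total, so they partition $\{\pm\}^n$. The number of regions of $h^*$ with at most $t$ positive signs is therefore $S_n(t)-N_h(t)$. Subtracting from $S_n(m)$ gives \eqref{eq:dual}.

Taking maxima gives $T_{m,n}(n-1-t)\ge T_{d,n}(t)+S_n(m)-S_n(t)$. The same inequality for $(m,n-1-t)$ in place of $(d,t)$ is the reverse one, since $S_n(d)-S_n(n-1-t)=S_n(t)-S_n(m)$.
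\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
If $d\le3$ or $m\le3$, use Theorem~\ref{thm:formula}(ii). For $n\le10$ the remaining pairs $(d,n)$ are $(4,9)$, $(4,10)$ and $(5,10)$. For each of them Theorem~\ref{thm:formula}(i) covers $t\le4$, and its dual covers $t\ge n-5$.
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

We first show that unit vectors with few nearly opposite pairs are unbalanced in some direction. The argument combines the Welch bound with the classical arcsine identity.

\begin{lemma}\label{lem:imbalance}
Let $d\ge2$ and $\theta=1-2/d^2$. There is $\delta\in(0,1)$, depending only on $d$, with the following property. Let $a_1,\dots,a_n\in\R^d$ be unit vectors with $\langle a_i,a_j\rangle\ge-\theta$ for all but at most $\delta n^2$ ordered pairs $(i,j)$. Then some open linear halfspace contains at least $(1+\delta)n/2$ of them.
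\end{lemma}

\begin{proof}
Put
\[
M_r=\frac1{n^2}\sum_{i,j}\langle a_i,a_j\rangle^r=\Big\|\frac1n\sum_ia_i^{\otimes r}\Big\|^2\ge0 .
\]
Choose $s\geq1$ such that $D=\binom{d+s-1}{s}$ satisfies $\theta^{2s-1}\le1/(8D)$. This is possible because $D$ is a polynomial in $s$. The matrix $(\langle a_i,a_j\rangle^s)$ is positive semidefinite, with trace $n$ and rank at most $D$. Cauchy--Schwarz on its eigenvalues gives $M_{2s}\ge1/D$.

We have $w^{2s-1}\ge w^{2s}-2\theta^{2s-1}$ on $[-\theta,1]$, and $w^{2s-1}\ge w^{2s}-2$ on $[-1,1]$. So if $\delta\le1/(8D)$, then
\[
M_{2s-1}\ge\frac1D-\frac1{4D}-2\delta\ge\frac1{2D}.
\]
Write $\arcsin w=\sum_{r\text{ odd}}\lambda_rw^r$, where all $\lambda_r>0$. For a uniformly random unit vector $u$,
\[
\mathbb E\Big(\frac1n\sum_i\sgn\langle a_i,u\rangle\Big)^2
=\frac{2}{\pi n^2}\sum_{i,j}\arcsin\langle a_i,a_j\rangle
=\frac2\pi\sum_{r\text{ odd}}\lambda_rM_r\ge\frac{\lambda_{2s-1}}{\pi D}.
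\]
Take $\delta=\min\{1/(8D),\sqrt{\lambda_{2s-1}/(\pi D)}\}$. Then some $u$ orthogonal to no $a_i$ has $|\sum_i\sgn\langle a_i,u\rangle|\ge\delta n$. One of $\pm u$ defines the required halfspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $t_1=\lfloor(n+d)/2\rfloor$. We first note that
\[
T_{d,n}(2)=S_n(2),\qquad T_{d,n}(t_1)=S_n(d).
\]
For the first equality, use the layer constructed for Theorem~\ref{thm:formula}(i). Since $d\ge4$, any two of its forms vanish at a point where all others are positive, so every inactive set of size at most two occurs. For the second, use the layer \eqref{eq:hot}, which is defined for every $d$. By Gale's lemma it never has more than $n-\lfloor m/2\rfloor-1=t_1$ inactive neurons.

Take $\delta$ from Lemma~\ref{lem:imbalance}, and choose $\varepsilon>0$ with
\[
2\varepsilon+2\sqrt{2\varepsilon}<\delta,\qquad \varepsilon<(\delta/4)^d .
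\]
Let $n$ be large in terms of $d$. Every layer is dominated by a simple one, so we may assume that $h$ is simple. Suppose $N_h(2)>(1-\varepsilon)S_n(2)$. Then fewer than $\varepsilon n^2$ sets of size at most two fail to occur as inactive sets. We show that $N_h(t_1)\le(1-\varepsilon)S_n(d)$.

\emph{Step 1: most pairs of hyperplanes meet on the central region.} Any $d+1$ neurons are avoided by $\binom{n-d-1}{2}>\varepsilon n^2$ pairs, so they are active together somewhere. By Helly's theorem all neurons are active together somewhere. Thus $P=\{x:\ell_i(x)\ge0\text{ for all }i\}$ has nonempty interior.

Call $i$ \emph{exposed} if $\{i\}$ occurs as an inactive set. If $\{i,j\}$ occurs, a generic segment from $P$ to that region shows that $i$ or $j$ is exposed. The number $q$ of unexposed neurons therefore satisfies $\binom q2<\varepsilon n^2$, so $q\le1+\sqrt{2\varepsilon}\,n$.

Suppose $i$ and $j$ are exposed and $\{i,j\}$ occurs. Consider the convex set where all other forms are positive. Its image under $(\ell_i,\ell_j)$ meets all four open quadrants, so it contains the origin. Hence $\ell_i$ and $\ell_j$ have a common zero in $P$. This holds for all but at most $2\varepsilon n^2+2qn\le\delta n^2$ ordered pairs $i\ne j$.

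\emph{Step 2: some region has at least $(1+\delta)n/2$ inactive neurons.} If $P$ is unbounded, take a recession direction $u$. Then $Wu\ge0$, with at most $d-1$ zero entries. Far out in the direction $-u$, at least $n-d+1$ neurons are inactive, which suffices.

If $P$ is bounded, the theorem of \citet{john1948} gives affine coordinates in which $P$ contains the unit ball and lies in the concentric ball of radius $d$. Up to a positive factor, $\ell_i(x)=r_i-\langle a_i,x\rangle$ with $\|a_i\|=1$ and $r_i\ge1$. If $x\in P$ is a common zero of $\ell_i$ and $\ell_j$, then
\[
2\le\langle a_i+a_j,x\rangle\le d\,\|a_i+a_j\|,
\]
so $\langle a_i,a_j\rangle\ge-1+2/d^2$. By Step 1 and Lemma~\ref{lem:imbalance}, there is $u$ with $\langle a_i,u\rangle>0$ for at least $(1+\delta)n/2$ indices. These neurons are inactive far out in the direction $u$.

\emph{Step 3: many regions have more than $t_1$ inactive neurons.} Let $Q$ be the region from Step 2, and put $\rho=\lfloor\delta n/4\rfloor\le m$. Negate the forms that are negative on $Q$. In the resulting layer $h'$, the region $Q$ has level $0$. By \eqref{eq:N} and Lemma~\ref{lem:key}(a,c),
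\[
N_{h'}(\rho)\ge A_0(\rho)=\binom{\rho+d}{d}.
\]
So at least this many regions of $h$ differ from $Q$ in at most $\rho$ signs. Each has at least $(1/2+\delta/4)n>t_1$ inactive neurons. Hence
\[
\frac{N_h(t_1)}{S_n(d)}\le1-\frac{\binom{\rho+d}{d}}{S_n(d)}=1-\Big(\frac\delta4\Big)^d+o(1)\le1-\varepsilon .
\]
The last sentence of the theorem follows from this and Theorem~\ref{thm:formula}(ii).
\end{proof}

\subsection{Examples}\label{app:example}

For $n=6$, the left matrix has columns $\tau_{0,6},\dots,\tau_{6,6}$ and the right matrix is $B_6$. Rows are indexed by $0,\dots,6$.
\[
\begin{bmatrix}
0&0&0&0&0&0&1\\
0&0&0&0&4&6&6\\
0&0&3&9&13&15&15\\
0&2&6&14&18&20&20\\
0&2&6&12&15&15&15\\
0&2&6&6&6&6&6\\
1&1&1&1&1&1&1
\end{bmatrix}
\qquad
\begin{bmatrix}
1&0&0&0&0&0&1\\
0&7&0&0&4&6&6\\
0&0&22&9&13&15&15\\
0&0&0&33&18&20&20\\
0&0&0&0&22&15&15\\
0&0&0&0&0&7&6\\
0&0&0&0&0&0&1
\end{bmatrix}
\]
The central entry $33$ replaces the value $38$ of \citet{xie2020} and the value $42$ of \citet{serra2018}.

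\end{document}
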